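\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{The Laplace functional of one-sided L\'evy-driven queues\\ over a fixed horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $Q$ be the workload of a queue with non-monotone, spectrally positive L\'evy input. We evaluate $\E_x\exp(-\int Q_t\,\mu(\dd t))$ for every finite measure $\mu$ on a fixed interval, as a series of iterated integrals whose kernel involves only the unreflected input. If $\mu$ consists of $n$ atoms, the series stops at order $n$ and gives the joint transform at $n$ deterministic epochs. In general the term of order $j$ is at most $(C/\sqrt j)^j$ in absolute value, where $C$ depends only on the input, the horizon and the mass of $\mu$. For spectrally negative input we obtain a similar series for an initially empty queue, and from it the transform in the initial workload. A matrix series covers spectrally positive input with added compound Poisson downward jumps of matrix-exponential size, provided that $\mu$ has finite support or small mass.
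\end{abstract}

\section{Introduction}

A queue with L\'evy net input $X$ and initial workload $x\ge0$ has, at time $t$, the workload
\[Q_t=X_t+\max\Big\{x,\,-\inf_{s\le t}X_s\Big\}.\]
The law of this process on an interval $[0,T]$ is determined by its \emph{Laplace functional}
\begin{equation}\label{LF}
\E_x\exp\Big(-\int_{[0,T]}Q_t\,\mu(\dd t)\Big),
\end{equation}
where $\mu$ ranges over the finite measures. The choice $\mu=\sum_{i=1}^n\alpha_i\delta_{t_i}$ gives the joint transform of $Q_{t_1},\ldots,Q_{t_n}$. Multiples of Lebesgue measure give the transform of the area under the workload.

Starreveld, Bekker and Mandjes \cite[Thm.~3.1]{SBM} found the joint transform for spectrally positive input when the gaps $t_i-t_{i-1}$ are independent exponential variables with distinct rates. Their formula has $2^n$ terms. It reaches a deterministic time only by approximation, with many nearly equal rates, and they report numerical instability for $n>9$. Among their open problems are more general epochs and input with two-sided jumps.

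Our main contribution is to evaluate (\ref{LF}) itself, with no randomization of time. The one-sided processes below are assumed to have non-monotone paths. No moments or densities are required.
\begin{itemize}
\item[$\circ$] For spectrally positive input, Thm.~\ref{thm:pos} gives (\ref{LF}) for every $\mu$ and $x$ as an explicit series. For $n$ epochs the series stops at order $n$, so it inverts the formula of \cite{SBM} in all $n$ rates. Its terms decay faster than geometrically, with a bound that depends on $\mu$ only through its mass.
\item[$\circ$] For spectrally negative input, Thm.~\ref{thm:neg} gives a series with the same properties for $x=0$, and the Laplace transform of (\ref{LF}) in $x$.
\item[$\circ$] Thm.~\ref{thm:two} allows arbitrary upward jumps together with compound Poisson downward jumps of matrix-exponential size. It covers every finitely supported $\mu$, hence all joint transforms, and every $\mu$ whose mass is below an explicit threshold. This series need not terminate.
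\end{itemize}

The method starts from the observation that (\ref{LF}) depends on the reflection only through an unknown measure on the time axis. This measure solves a Volterra equation of the first kind, as in the classical work of Reich \cite{Reich} and Bene\v{s} \cite{Benes} on the emptiness probability. Our main step, Lemma~\ref{lem:inv}, is that multiplication by the derivative of the Laplace exponent turns it into an equation of the second kind. In the one-sided cases the new kernel vanishes across any interval that carries no mass of $\mu$. This step extends Kendall's identity \cite{Kendall} to weighted paths. It is modeled on the second-kind equations and series for Brownian passage through a curved boundary \cite{BNR,Durbin}.

Much is known about a single epoch. At a fixed time, the extrema of one-sided processes were treated by Tak\'acs \cite{Takacs} and later in \cite{MPP,CM}. Such formulas can be chained by the Markov property, but this gives integrals over levels and times whose dimension grows with $n$. For a single random horizon there are results for general input at an exponential time \cite{FLB}, for phase-type and matrix-exponential horizons \cite{AI,BI}, and for one-sided Markov additive input with a finite buffer \cite{MRS}. Exit problems with time-homogeneous killing are studied in \cite{LP,NP}, and tail asymptotics of the area in \cite{BM}. We are not aware of an earlier formula for (\ref{LF}) with general one-sided input and general $\mu$.

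Section~2 sets up the notation and the kernels. Section~3 states the results, and Section~4 works out two examples. The proofs are in Section~5, and Section~6 discusses what remains open.

\section{Model, Notation, and Preliminaries}

\subsection{One-sided L\'evy processes}

Throughout, $Y$ is a spectrally positive L\'evy process with non-monotone paths. The input $X$ will be $Y$, or $-Y$, or $Y$ minus a compound Poisson process. The Laplace exponent of $Y$ is
\[\phi(\theta)=\log\E e^{-\theta Y_1}=c\theta+\tfrac12\sigma^2\theta^2+\int_{(0,\infty)}\big(e^{-\theta v}-1+\theta v1_{\{v\le1\}}\big)\Pi(\dd v),\]
and $\psi$ is its right inverse. Put $I_u=-\inf_{r\le u}Y_r$ and $S_u=\sup_{r\le u}Y_r$. A hat denotes a Laplace transform: $\hat\nu(\theta)=\int e^{-\theta y}\nu(\dd y)$. The scale functions on $[0,\infty)$ are given by $\hat W^{(q)}=1/(\phi-q)$ and $\hat Z^{(q)}=\phi/(\theta(\phi-q))$ for $\theta>\psi(q)$, and $W^{(q)}=0$ on $(-\infty,0)$. We use three standard facts, in which $e_q$ is an independent exponential time of rate $q>0$.

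\begin{itemize}
\item[(F1)] The variables $I_{e_q}$ and $Y_{e_q}+I_{e_q}$ are independent. The first is exponential with rate $\psi(q)$, and the second has transform $\frac{q}{\psi(q)}\frac{\psi(q)-\theta}{q-\phi(\theta)}$. Also $(S_u,Y_u)$ has the law of $(Y_u+I_u,Y_u)$. See \cite[Chs.~VI, VII]{Bertoin}.

\item[(F2)] There are jointly measurable occupation densities $\Lambda^y(\dd u)$, with $\Lambda^y(\dd u)\,\dd y=\delta_{Y_u}(\dd y)\,\dd u$. If $Y$ has unbounded variation, then $\Lambda^y$ is the local time at $y$, it has no atoms, and $W^{(q)}(0)=0$. Otherwise $\Lambda^y$ puts mass $1/\phi'(\infty)=W^{(q)}(0)$ at each $u\ge0$ with $Y_u=y$. For every $y$,
\[\E\int_{[0,\infty)}e^{-qu}\Lambda^y(\dd u)=\psi'(q)e^{\psi(q)y}-W^{(q)}(y)1_{\{y>0\}}.\]
See \cite[Section V.1]{Bertoin}, \cite[Cor.~8.9]{Kyp} and \cite{IP}.

\item[(F3)] If $X=-Y$, then $\Pb_x(Q_{e_q}\in\dd y)=\big(\psi(q)e^{-\psi(q)y}Z^{(q)}(x)-qW^{(q)}(x-y)\big)\dd y$ for $x,y\ge0$; see \cite{Pist}.
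\end{itemize}

On $[0,\infty)$ define a measure $\eta$ and a signed measure $\kappa$ by
\[\eta(\dd z)=\sigma^2\delta_0(\dd z)+z^2\Pi(\dd z),\qquad \kappa(\dd z)=\sigma^2\delta_0(\dd z)+f_\kappa(z)\,\dd z,\]
where $f_\kappa(z)=c+\int v\,(1_{\{v\le1\}}-1_{\{v\le z\}})\,\Pi(\dd v)$. Then $\hat\eta(\theta)=\phi''(\theta)$ and $\hat\kappa(\theta)=\phi'(\theta)/\theta$. Let $\kappa_1=\kappa$ and $\kappa_{k+1}(\dd z)=\kappa_k[0,z]\,\dd z$, so that $\hat\kappa_k(\theta)=\phi'(\theta)/\theta^k$.

\subsection{The weighted free process}

Fix $T>0$ and a finite measure $\mu$ on $[0,T]$. Write $a=\mu[0,T]$ and $a_{s,t}=\mu(s,t]$. For $0\le s\le t\le T$ put
\[w_{s,t}=\exp\Big(-\int_{(s,t]}Y_{r-s}\,\mu(\dd r)\Big),\qquad \nu_{s,t}(\dd y)=\E[w_{s,t};\,Y_{t-s}\in\dd y].\]
Since $w_{s,t}e^{-\theta Y_{t-s}}=\exp(-\int_s^t(\theta+a_{r,t})\,\dd Y_{r-s})$ almost surely, the transform of $\nu_{s,t}$ is
\begin{equation}\label{E}
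\cE_{s,t}(\theta)=\exp\Big(\int_s^t\phi(\theta+a_{r,t})\,\dd r\Big).
\end{equation}

A \emph{kernel} $K(s,\dd t)$ is a measurable family of signed measures on $(s,T)$, indexed by $s\in[0,T]$. It acts on measures by $mK=\int m(\dd s)K(s,\cdot)$. As $\nu_{s,t}$ may have no density, we use the kernels $N^y$ defined by
\[\int g(t)\,N^y(s,\dd t)=\E\int_{(0,T-s)}g(s+u)\,w_{s,s+u}\,\Lambda^y(\dd u).\]
They satisfy $N^y(s,\dd t)\,\dd y=\nu_{s,t}(\dd y)\,\dd t$. Our formulas are built from
\begin{equation}\label{DB}
D(s,\dd t)=\int\eta(\dd z)\,d_{s,t}(z)\,N^{-z}(s,\dd t),\qquad B^x_k(s,\dd t)=\int\kappa_k(\dd z)\,N^{-x-z}(s,\dd t),
\end{equation}
where $x\ge0$, $k\ge1$ and
\[d_{s,t}(z)=\frac1{t-s}\int_s^t\int_0^{a_{r,t}}e^{-vz}\,\dd v\,\dd r\ \in[0,a_{s,t}].\]

\begin{definition}
A \emph{symbol} is a Borel family $H_{s,t}(\theta)$, $0\le s\le t\le T$, that is analytic and uniformly bounded on some region $|\theta|\ge\theta_1$, is real for real $\theta$, vanishes at $\theta=\infty$, and is continuous in $t$ except at atoms of $\mu$. Writing $H_{s,t}(\theta)=\sum_{k\ge1}c_k(s,t)\theta^{-k}$, we set
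\[[H]^x(s,\dd t)=\sum_{k\ge1}c_k(s,t)\,B^x_k(s,\dd t),\qquad [H]=[H]^0.\]
\end{definition}

These sums and integrals converge by Lemma~\ref{lem:norm}. With a Gaussian component they reduce to single contour integrals.

\begin{lemma}\label{lem:fourier}
If $\sigma>0$ then, integrating upwards along a vertical line far enough to the right,
\[D(s,\dd t)=-\frac{\dd t}{2\pi\ii}\int\phi'(\theta)\cE_{s,t}(\theta)\,\dd\theta,\qquad
[H]^x(s,\dd t)=\frac{\dd t}{2\pi\ii}\int e^{-\theta x}H_{s,t}(\theta)\phi'(\theta)\cE_{s,t}(\theta)\,\dd\theta.\]
\end{lemma}

\section{Main Results}

We first describe the mechanism in the spectrally positive case and then state the three theorems. All proofs are deferred to Section~5. We write
\[R_t(\theta)=\E_x\exp\Big(-\int_{[0,t]}Q_r\,\mu(\dd r)-\theta Q_t\Big),\]
so that (\ref{LF}) equals $R_T(0)$.

\subsection{Spectrally positive case}

Let $X=Y$, let $L_t=Q_t-x-X_t$ be the regulator, and put $m(\dd s)=\E_x[\exp(-\int_{[0,s]}Q\,\dd\mu)\,\dd L_s]$. A martingale argument gives
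\begin{equation}\label{fwd}
R_t(\theta)=e^{-x(\theta+\mu[0,t])}\cE_{0,t}(\theta)-\int_0^t(\theta+a_{s,t})\,\cE_{s,t}(\theta)\,m(\dd s).
\end{equation}
The left side is the transform of a measure on $[0,\infty)$. We will show that this forces $m=\ell+mK$, where
\begin{equation}\label{lK}
\ell(\dd t)=e^{-x\mu[0,t]}B^x_1(0,\dd t),\qquad K(s,\dd t)=D(s,\dd t)-a_{s,t}\,B^0_1(s,\dd t).
\end{equation}
Note that $K$ vanishes where $a_{s,t}=0$.

Consider two epochs, $\mu=\alpha_1\delta_{t_1}+\alpha_2\delta_T$. Then $K$ only moves mass from the first gap to the second. Hence $m=\ell$ on the first gap and $m=\ell+\ell K$ on the second. By (\ref{fwd}) the joint transform has four terms: a free term, one integral over each gap, and one double integral. The general result is as follows.

\begin{theorem}\label{thm:pos}
Let $X=Y$, $x\ge0$, and let $\mu$ be any finite measure on $[0,T]$. With $\ell$ and $K$ as in (\ref{lK}),
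\begin{equation}\label{main}
\E_x\exp\Big(-\int_{[0,T]}Q_t\,\mu(\dd t)\Big)=e^{-ax}\cE_{0,T}(0)-\sum_{j\ge1}V_j,
\end{equation}
where
\[V_j=\int_{0<s_1<\cdots<s_j<T}\ell(\dd s_1)K(s_1,\dd s_2)\cdots K(s_{j-1},\dd s_j)\;a_{s_j,T}\,\cE_{s_j,T}(0).\]
\begin{itemize}
\item[(i)] If $\mu$ is supported on $n$ points, then $V_j=0$ for $j>n$.
\item[(ii)] For every $\theta>\psi(0)$,
\[|V_j|\le e^{T\phi(\theta+a)-\theta x}\rho(\theta)^j,\qquad \rho(\theta)=a\,\frac{\phi''(\theta)+\widehat{|\kappa|}(\theta)}{\phi'(\theta)}.\]
If $\E Y_1\le0$, then $\rho(\theta)\le2a/\theta$. In all cases $|V_j|\le(C/\sqrt j)^j$, with $C$ depending only on $\phi$, $a$ and $T$.
\end{itemize}
\end{theorem}

For $\sigma>0$, Lemma~\ref{lem:fourier} puts the kernel in the form
\[K(s,\dd t)=-\frac{\dd t}{2\pi\ii}\int\frac{\theta+\mu(s,t]}{\theta}\,\phi'(\theta)\exp\Big(\int_s^t\phi(\theta+\mu(r,t])\,\dd r\Big)\dd\theta .\]

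For epochs $0<t_1<\cdots<t_n=T$, the variables $s_1,\ldots,s_j$ lie in different gaps. Thus (\ref{main}) has one term for each subset of the $n$ gaps, which matches the count $2^n$ in \cite{SBM}. By (ii), for fixed $\phi$, $a$ and $T$, accuracy $\varepsilon$ requires only integrals of dimension $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, however large $n$ is. By conditioning, (\ref{main}) also applies to random epochs independent of $X$, whatever their joint law. This includes equal rates and dependent phase-type gaps.

\subsection{Spectrally negative case}

Let $X=-Y$. The same kernels appear if time is read backwards from the horizon, so we put
\[U_t(x)=\E_x\exp\Big(-\int_{[0,t]}Q_{t-r}\,\mu(\dd r)\Big),\qquad h(t)=U_t(0).\]
Then $U_T(x)$ is (\ref{LF}) for the mirror image of $\mu$, which is again an arbitrary finite measure. Define
\[J=\Big[\frac{\theta}{(\theta+a_{s,t})(\theta+\mu[s,t])}\Big],\qquad \ell_-=\mu J,\]
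\[K_-(s,\cdot)=D(s,\cdot)+\Big[\frac{a_{s,t}}{\theta+a_{s,t}}\Big](s,\cdot)-\int_{(s,T]}\mu(\dd r)\,J(r,\cdot).\]

\begin{theorem}\label{thm:neg}
Let $X=-Y$ and let $\mu$ be any finite measure on $[0,T]$. For $t\in[0,T]$ and $\theta>0$,
\[h(t)=1-\sum_{j\ge1}\big(\ell_-K_-^{j-1}\big)\big((0,t)\big)\]
and
\begin{equation}\label{bwd}
\int_0^\infty e^{-\theta x}U_t(x)\,\dd x=\frac{\cE_{0,t}(\theta)}{\theta+\mu[0,t]}-\int_0^t\frac{\phi(\theta+a_{s,t})}{\theta+a_{s,t}}\,\cE_{s,t}(\theta)\,h(s)\,\dd s.
\end{equation}
The total variation of $\ell_-K_-^{j-1}$ is at most $(C/\sqrt j)^j$, with $C$ depending only on $\phi$, $a$ and $T$. If $\mu$ is supported on $n$ points, then $\ell_-K_-^{j-1}=0$ for $j>n$.
\end{theorem}

\subsection{Matrix-exponential downward jumps}\label{sec:two}

Let $X=Y-\Xi$, where $\Xi$ is an independent compound Poisson process of rate $\lambda$ whose jumps $\xi$ satisfy $\Pb(\xi>z)=\gamma e^{-\Gamma z}\one$. Here $\Gamma$ is a real $p\times p$ matrix with eigenvalues in the open right half-plane, $\one$ is the column of ones, and $\gamma$ is a real row vector with $\gamma\one=1$. This includes all phase-type jumps. Put
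\[b_0(\theta)=\theta,\qquad (b_1,\ldots,b_p)(\theta)=\lambda\theta\gamma(\Gamma-\theta)^{-1},\qquad (v_1,\ldots,v_p)^{\top}(\theta)=(\theta-\Gamma)^{-1}\one,\]
\[\chi(\theta)=\lambda\gamma\Gamma(\Gamma-\theta)^{-1}\one,\qquad G_{s,t}(\theta)=\exp\Big(\int_s^t\chi(\theta+a_{r,t})\,\dd r\Big).\]
Call $\theta$ \emph{regular} if $\operatorname{Re}\theta\ge0$ and the numbers $\theta+a_{s,t}$, $0\le s\le t\le T$, stay at a positive distance from the eigenvalues of $\Gamma$. We assume:
\begin{itemize}
\item[(A)] $\mu$ has finite support, or $a$ is smaller than the real part of every eigenvalue of $\Gamma$.
\end{itemize}
Then the open right half-plane contains a closed contour $\mathcal C$ of regular points that winds once around each eigenvalue. Indeed, in the first case only finitely many points have to be avoided. In the second, $\mathcal C$ can enclose all the segments $[z-a,z]$ with $z$ an eigenvalue.

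Define a row vector $\boldsymbol\ell=(\ell_k)$ and a matrix $\mathbf K=(K_{ik})$, with indices $0,\ldots,p$. For $k=0$,
\[\ell_0(\dd t)=e^{-x\mu[0,t]}\Big[\frac{G_{s,t}(\theta)}{\theta}\Big]^x(0,\dd t),\qquad
K_{i0}=1_{\{i=0\}}D+\Big[1_{\{i=0\}}-\frac{b_i(\theta+a_{s,t})G_{s,t}(\theta)}{\theta}\Big].\]
The bracketed functions are symbols, because $G_{s,t}(\infty)=1$ and $b_1,\ldots,b_p$ are bounded at infinity. For $k\ge1$,
\begin{align*}
\ell_k(\dd t)&=\frac{\dd t}{2\pi\ii}\oint_{\mathcal C}e^{-x(\theta+\mu[0,t])}G_{0,t}(\theta)\cE_{0,t}(\theta)v_k(\theta)\,\dd\theta,\\
K_{ik}(s,\dd t)&=-\frac{\dd t}{2\pi\ii}\oint_{\mathcal C}b_i(\theta+a_{s,t})G_{s,t}(\theta)\cE_{s,t}(\theta)v_k(\theta)\,\dd\theta.
\end{align*}

\begin{theorem}\label{thm:two}
Let $X=Y-\Xi$, $x\ge0$, and assume (A). The entries of $\boldsymbol\ell\mathbf K^{j-1}$ have total variation at most $(C/\sqrt j)^j$ for some $C$ independent of $j$. With $(m_0,\ldots,m_p)=\sum_{j\ge1}\boldsymbol\ell\mathbf K^{j-1}$ we have, for $t\in[0,T]$ and regular $\theta$,
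\begin{equation}\label{fwd2}
e^{\lambda t}R_t(\theta)=e^{-x(\theta+\mu[0,t])}G_{0,t}(\theta)\cE_{0,t}(\theta)-\sum_{i=0}^p\int_0^tb_i(\theta+a_{s,t})G_{s,t}(\theta)\cE_{s,t}(\theta)\,m_i(\dd s).
\end{equation}
\end{theorem}

Under (A) all small $\theta>0$ are regular, so (\ref{LF}) is obtained by taking $t=T$ and $\theta\downarrow0$.

\section{Explicit Calculations}

We evaluate the kernels of Thm.~\ref{thm:pos} for two inputs. Write $u=t-s$ and $M_k=\int_s^ta_{r,t}^k\,\dd r$.

For \emph{Brownian motion}, $\phi(\theta)=c\theta+\sigma^2\theta^2/2$. By (\ref{E}), $\nu_{s,t}$ is $e^{cM_1+\sigma^2M_2/2}$ times the normal law with mean $-cu-\sigma^2M_1$ and variance $\sigma^2u$. Let $\mathcal N$ be the standard normal distribution function and $z_x=(cu+\sigma^2M_1-x)/(\sigma\sqrt u)$. Then
\begin{align*}
D(s,\dd t)&=e^{cM_1+\sigma^2M_2/2}\,\sigma M_1u^{-3/2}\mathcal N'(z_0)\,\dd t,\\
B_1^x(s,\dd t)&=e^{cM_1+\sigma^2M_2/2}\big(\sigma u^{-1/2}\mathcal N'(z_x)+c\,\mathcal N(z_x)\big)\dd t.
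\end{align*}

For the \emph{M/D/1 queue} with arrival rate $\beta$ and unit service times, $\phi(\theta)=\theta+\beta(e^{-\theta}-1)$. Now $\nu_{s,t}=\sum_{k\ge0}p_k\delta_{k-u}$, where $p_k=e^{M_1-\beta u}(\beta\omega)^k/k!$ and $\omega=\int_s^te^{-a_{r,t}}\dd r$. This gives
\[D(s,\dd t)=\beta\Big(1-\frac\omega u\Big)\sum_{k\ge0}p_k\,\delta_{s+k+1}(\dd t),\qquad
B_1^x(s,\dd t)=\sum_{0\le k\le u-x}p_k\big(1-\beta1_{\{k+1\le u-x\}}\big)\dd t.\]
Here $K$ has atoms, which is why kernels have to be measures in general.

\section{Proofs}

We first bound the kernels and prove an inversion lemma. Each theorem then follows from that lemma and a transform identity.

\subsection{Bounds on the kernels}

\begin{lemma}\label{lem:WH}
Let $\alpha\ge0$, $\theta>\psi(0)$ and $q=\phi(\theta+\alpha)$. On $\{y<0\}$,
\[\int_0^\infty e^{-qu}\,\E[e^{\alpha I_u};\,Y_u\in\dd y]\,\dd u\le\frac{e^{\theta y}}{\phi'(\theta)}\,\dd y,\]
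with equality if $\alpha=0$.
\end{lemma}

\begin{proof}
We have $\psi(q)=\theta+\alpha$. By (F1), the left side has density
\[\frac{\psi(q)}q\,\E e^{-\theta(Y_{e_q}+I_{e_q}-y)}=\frac{\alpha\,e^{\theta y}}{\phi(\theta+\alpha)-\phi(\theta)},\]
read as $e^{\theta y}/\phi'(\theta)$ if $\alpha=0$. The bound follows from the convexity of $\phi$.
\end{proof}

\begin{lemma}\label{lem:LT}
(a) Fix $y\in\mathbb R$. Let $(f_u)_{u\ge0}$ be a measurable process that vanishes for $u>T$ and satisfies $|f_u|\le Ce^{aI_T}$. If its discontinuities form a $\Lambda^y$-null set almost surely, then $\E\int f\,\dd\Lambda^{y'}\to\E\int f\,\dd\Lambda^y$ as $y'\uparrow y$.

(b) For all $y\le0$, $s\in[0,T]$, $\theta>\psi(0)$ and $q=\phi(\theta+a)$, we have $\int e^{-q(t-s)}N^y(s,\dd t)\le e^{\theta y}/\phi'(\theta)$.
\end{lemma}

\begin{proof}
Let $A^y=\Lambda^y[0,e_1]$ and $\mathsf r(y)=\E A^y$. By (F2), $\mathsf r$ is left-continuous, and any atom of $\Lambda^y$ has size $\mathsf r(0)-\mathsf r(0+)$. The strong Markov property gives Kac's moment formulas: for $y'\ne y$,
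\[\E A^yA^{y'}=\mathsf r(y)\mathsf r(y'-y)+\mathsf r(y')\mathsf r(y-y'),\qquad \E(A^y)^2=\mathsf r(y)\big(\mathsf r(0)+\mathsf r(0+)\big).\]
Hence $\int_0^\infty e^{-u}\,\E(\Lambda^{y'}[0,u]-\Lambda^y[0,u])^2\,\dd u=\E(A^{y'}-A^y)^2\to0$ as $y'\uparrow y$. So every sequence $y'\uparrow y$ has a subsequence along which $\Lambda^{y'}\to\Lambda^y$ vaguely on $[0,\infty)$, almost surely.

Along this subsequence $\int f\,\dd\Lambda^{y'}\to\int f\,\dd\Lambda^y$ almost surely. These variables are uniformly integrable, because $\Lambda^{y'}[0,T]$ is bounded in $L^2$ and $e^{aI_T}$ has all moments by (F1). This proves (a).

By Lemma~\ref{lem:WH}, $\E\int e^{-qu+aI_u}\Lambda^y(\dd u)\le e^{\theta y}/\phi'(\theta)$ for almost every $y<0$. As $I$ is continuous, vague convergence and Fatou's lemma extend this to every $y\le0$. Now (b) follows from $w_{s,s+u}\le e^{aI_u}$.
\end{proof}

For $\theta>\psi(0)$ and $q=\phi(\theta+a)$, define
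\[\|m\|_\theta=\int e^{-qt}|m|(\dd t),\qquad \|K\|_\theta=\sup_s\int e^{-q(t-s)}|K|(s,\dd t).\]
Then $\|mK\|_\theta\le\|m\|_\theta\|K\|_\theta$.

\begin{lemma}\label{lem:norm}
We have
\[\|D\|_\theta\le a\,\frac{\phi''(\theta)}{\phi'(\theta)},\qquad \|B_k^x\|_\theta\le e^{-\theta x}\theta^{1-k}\,\frac{\widehat{|\kappa|}(\theta)}{\phi'(\theta)}.\]
Both fractions are $O(1/\theta)$ as $\theta\to\infty$, and both are at most $1/\theta$ if $\E Y_1\le0$. For a symbol $H$ we have $\|[H]^x\|_\theta=O(1/\theta)$, with constants depending only on $\phi$, $\theta_1$ and the bound on $H$.
\end{lemma}

\begin{proof}
The two inequalities follow from (\ref{DB}) and Lemma~\ref{lem:LT}(b). Since $\phi'$ is concave and positive on $(\psi(0),\infty)$, we have $(\theta-\psi(0))\phi''(\theta)\le\phi'(\theta)$. Next,
\[\theta\,\widehat{|\kappa|}(\theta)=\phi'(\theta)+2\theta\int_0^\infty e^{-\theta z}f_\kappa^-(z)\,\dd z.\]
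The last term is bounded for $\theta\ge1$, because $f_\kappa^-(z)\le|c|+z\,\Pi(1,\infty)$. As $\phi'$ increases, both fractions are $O(1/\theta)$. If $\E Y_1\le0$, then $\psi(0)=0$ and $f_\kappa\ge f_\kappa(\infty)=-\E Y_1\ge0$, which gives the bound $1/\theta$. The claim on $[H]^x$ follows from Cauchy's estimate $|c_k|\le\theta_1^k\sup|H|$.
\end{proof}

Differentiating (\ref{E}) and using $\hat\eta=\phi''$ gives the identity on which the method rests:
\begin{equation}\label{key}
\phi'(\theta)\,\cE_{s,t}(\theta)=\frac{\partial_\theta\cE_{s,t}(\theta)}{t-s}-\widehat{d_{s,t}\eta}(\theta)\,\cE_{s,t}(\theta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
For $\theta>0$ and real $v$ we have $|\cE_{s,t}(\theta+\ii v)|\le\cE_{s,t}(\theta)e^{-\sigma^2v^2(t-s)/2}$. So $\nu_{s,t}$ has a continuous density $n_{s,t}$. For $g\in C_c(s,T)$, the identity $\int g(t)N^y(s,\dd t)=\int g(t)n_{s,t}(y)\,\dd t$ holds for almost every $y$, and then for every $y$ by Lemma~\ref{lem:LT}(a). Hence $D(s,\dd t)/\dd t$ is the density of $(d_{s,t}\eta)*\nu_{s,t}$ at $0$, and $B_k^x(s,\dd t)/\dd t$ is the density of $\kappa_k*\nu_{s,t}$ at $-x$. The formulas follow by Laplace inversion, using (\ref{key}) and $\int\partial_\theta\cE_{s,t}\,\dd\theta=0$.
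\end{proof}

\subsection{The inversion lemma}

\begin{lemma}\label{lem:inv}
Let $m$ be a finite measure on $[0,T]$ without atoms. For finitely many $i$, let $\beta_i$ be a finite signed measure on $[0,T]$, $H^i$ a symbol, and $x_i\ge0$. Let $(\pi_t)$ be a measurable family of measures on $[0,\infty)$ with $\sup_t\hat\pi_t(\theta)<\infty$ for $\theta>0$. Suppose that, for all large $\theta$ and all $t\in(0,T)$,
\begin{equation}\label{first}
\hat\pi_t(\theta)=-\int_0^t\cE_{s,t}(\theta)\,m(\dd s)+\sum_ie^{-\theta x_i}\int_{[0,t]}H^i_{s,t}(\theta)\,\cE_{s,t}(\theta)\,\beta_i(\dd s).
\end{equation}
Then $m=mD+\sum_i\beta_i[H^i]^{x_i}$.
\end{lemma}

\begin{proof}
Fix $g\in C_c(0,T)$, extended by zero. Multiply (\ref{first}) by $g(t)\phi'(\theta)$ and integrate over $t$. By (\ref{key}), the right side becomes the transform of $\zeta=-\zeta_1+\zeta_2+\zeta_3$, where
\begin{align*}
\zeta_1(\dd y)&=\int m(\dd s)\int_s^Tg(t)\,\frac{-y}{t-s}\,\nu_{s,t}(\dd y)\,\dd t,\\
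\zeta_2&=\int m(\dd s)\int_s^Tg(t)\,(d_{s,t}\eta)*\nu_{s,t}\,\dd t,\\
\zeta_3&=\sum_{i}\sum_{k\ge1}\int\beta_i(\dd s)\int_s^Tg(t)\,c^i_k(s,t)\,\delta_{x_i}*\kappa_k*\nu_{s,t}\,\dd t.
\end{align*}
For large $\theta$ these converge in total variation with weight $e^{-\theta y}$. For $\zeta_1$ this uses the Cauchy--Schwarz bound $\int|y|e^{-\theta y}\nu_{s,t}(\dd y)\le(\cE_{s,t}\,\partial_\theta^2\cE_{s,t})^{1/2}=O(\sqrt{t-s})$.

Now $\hat\zeta(\theta)/\theta$ is the transform of the function $y\mapsto\zeta(-\infty,y]$. By the left side of (\ref{first}), it is also the transform of $\int g(t)\,\kappa*\pi_t\,\dd t$, a signed measure on $[0,\infty)$. By uniqueness of two-sided Laplace transforms, $\zeta$ vanishes on $(-\infty,0)$. We compute the limit of $\varepsilon^{-1}\zeta_l(-\varepsilon,0)$ as $\varepsilon\downarrow0$ for $l=1,2,3$.

\medskip\noindent
$\circ$ \emph{The measure $\zeta_1$.} Fix $q_0>0$ with $\psi(q_0)>\psi(0)+a$. For a process $f$ put
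\[\mathcal M_\varepsilon(f)=\int_0^\infty e^{-q_0u}\,\E\Big[f_u\frac{|Y_u|}{\varepsilon u};\,-\varepsilon<Y_u<0\Big]\dd u.\]
Let $\alpha\in\{0,a\}$. Write $e^{-q_0u}/u=\int_{q_0}^\infty e^{-qu}\dd q$ and substitute $q=\phi(\theta+\alpha)$. Lemma~\ref{lem:WH} gives
\[\mathcal M_\varepsilon(e^{\alpha I})\le\frac1\varepsilon\int_0^\varepsilon\int_{\psi(q_0)-\alpha}^\infty ye^{-\theta y}\,\frac{\phi'(\theta+\alpha)}{\phi'(\theta)}\,\dd\theta\,\dd y,\]
with equality if $\alpha=0$. The ratio lies between $1$ and $1+\alpha\phi''(\theta)/\phi'(\theta)$, so it is bounded and tends to $1$ as $\theta\to\infty$. The right side therefore tends to $1$. Hence $\mathcal M_\varepsilon(1)\to1$ and $\mathcal M_\varepsilon(e^{aI}-1)\to0$. The duality in (F1) gives $\mathcal M_\varepsilon(e^{aS}-1)\le\mathcal M_\varepsilon(e^{aI}-1)$, since only $Y_u<0$ contributes.

Replacing $q_0$ by $q_0+1$ shows that $\mathcal M_\varepsilon(1-e^{-u})\to0$. Thus $\mathcal M_\varepsilon(f)\to f_0$ for every bounded continuous deterministic $f$. Finally, $e^{-aS_u}\le w_{s,s+u}\le e^{aI_u}$ implies
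\[|w_{s,s+u}-1|\le(e^{aI_u}-1)+(e^{aS_u}-1).\]
So $\mathcal M_\varepsilon\big(e^{q_0u}g(s+u)w_{s,s+u}\big)\to g(s)$, boundedly in $s$. Integrating against $m(\dd s)$ gives $\varepsilon^{-1}\zeta_1(-\varepsilon,0)\to\int g\,\dd m$.

\medskip\noindent
$\circ$ \emph{The measure $\zeta_2$.} On $\{y<0\}$ it has density
\[\int\eta(\dd z)\int m(\dd s)\int g(t)\,d_{s,t}(z)\,N^{y-z}(s,\dd t).\]
We apply Lemma~\ref{lem:LT}(a) at level $-z$ to $f_u=g(s+u)d_{s,s+u}(z)w_{s,s+u}1_{\{u>0\}}$. This process is continuous except at $u=0$ and where $s+u$ is an atom of $\mu$.

If $Y$ has unbounded variation, this countable set is $\Lambda^{-z}$-null. Otherwise $\eta\{0\}=0$, so we may take $z>0$, and then $\Lambda^{-z}\{0\}=0$. The locally finite measure $\E\Lambda^{-z}$ has countably many atoms. So for each $z$ the hypothesis of the lemma fails for at most countably many $s$, and these are $m$-null.

The inner integral is $O(e^{-\theta z})$ by Lemma~\ref{lem:LT}(b). By dominated convergence, the density tends to $\int g\,\dd(mD)$ as $y\uparrow0$.

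\medskip\noindent
$\circ$ \emph{The measure $\zeta_3$.} On $\{y<0\}$ it has density $\sum_{i,k}\int\kappa_k(\dd z)\,g_{ik}(y-x_i-z)$, where
\[g_{ik}(y)=\int\beta_i(\dd s)\int g(t)\,c_k^i(s,t)\,N^y(s,\dd t).\]
Take $\theta_1$ common to all $H^i$ and fix $\theta>\max\{\theta_1,\psi(0)\}$. By Lemma~\ref{lem:LT}(b), $|g_{ik}(y)|\le C\theta_1^ke^{\theta y}$ for $y\le0$, so the series converges uniformly on $y\le0$.

The absolutely continuous part of $\kappa_k$ contributes a continuous function of $y\le0$, because after weighting by $e^{-\theta y}$ it is the convolution of an integrable and a bounded function. The only other part is the atom $\sigma^2\delta_0$ of $\kappa_1$. If it is present, $Y$ has unbounded variation, and $g_{i1}$ is left-continuous by Lemma~\ref{lem:LT}. Hence the density tends to $\sum_i\int g\,\dd(\beta_i[H^i]^{x_i})$ as $y\uparrow0$.

\medskip
Since $\zeta(-\varepsilon,0)=0$, the first limit is the sum of the other two. As $g$ was arbitrary, the lemma follows.
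\end{proof}

\subsection{Proofs of Theorems \ref{thm:pos} and \ref{thm:two}}

We treat $X=Y$ as the case $\lambda=0$, $p=0$, $G=1$ of Section~\ref{sec:two}. Let $L$ be the continuous part of the regulator. It increases only when $Q=0$, it satisfies $\E L_T\le\E I_T+\E\Xi_T<\infty$, and
\[Q_s=x+Y_s+L_s-\sum_{r\le s}\min\{Q_{r-},\Delta\Xi_r\}.\]
With $\Omega_s=\exp(-\int_{[0,s]}Q\,\dd\mu)$, define
\begin{equation}\label{mi}
m_0(\dd s)=e^{\lambda s}\,\E_x[\Omega_s\,\dd L_s],\qquad m_k(\dd s)=e^{\lambda s}\,\E_x\big[\Omega_s(e^{-\Gamma Q_s}\one)_k\big]\dd s\quad(1\le k\le p).
\end{equation}
These are finite and have no atoms, and $m_0\ge0$.

\begin{lemma}\label{lem:fwd}
Identity (\ref{fwd2}) holds for regular $\theta$ with the measures (\ref{mi}). In particular, (\ref{fwd}) holds for $\theta\ge0$ when $X=Y$.
\end{lemma}

\begin{proof}
We use a time-dependent form of the Kella--Whitt martingale \cite{KW}. Fix $t$, and for $s\le t$ put $\theta_s=\theta+a_{s,t}$ and $F_s=\Omega_se^{-\theta_sQ_s}$. Integration by parts gives
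\[F_s=e^{-x(\theta+\mu[0,t])}\exp\Big(-\int_{(0,s]}\theta_{r-}\,\dd Q_r\Big).\]
Let $\mathsf j(\theta,y)=\lambda(\E e^{\theta\min\{y,\xi\}}-1)$. By It\^o's formula,
\[F_s-\int_0^sF_r\big(\phi(\theta_r)+\mathsf j(\theta_r,Q_r)\big)\dd r+\int_0^s\theta_r\Omega_r\,\dd L_r\]
is a local martingale. Since $|F_r|\le1$ and $|F_r\,\mathsf j(\theta_r,Q_r)|\le2\lambda$, it is dominated by $C(1+L_T)$, so it is a martingale.

From $\mathsf j(\theta,y)=\lambda\int_0^y\theta e^{\theta z}\gamma e^{-\Gamma z}\one\,\dd z$ we get
\[e^{-\theta y}\,\mathsf j(\theta,y)=(\chi(\theta)-\lambda)e^{-\theta y}-\sum_{k=1}^pb_k(\theta)(e^{-\Gamma y}\one)_k.\]
Therefore $f(s)=e^{\lambda s}\E_xF_s$ satisfies
\[\dd f(s)=(\phi+\chi)(\theta_s)f(s)\,\dd s-\sum_{i=0}^pb_i(\theta_s)\,m_i(\dd s).\]
Solving this linear equation on $[0,t]$ gives (\ref{fwd2}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The function $R_t(\theta)/\theta$ is the transform of the measure $\E_x[\Omega_t;Q_t\le y]\,\dd y$ on $[0,\infty)$. So (\ref{fwd}), divided by $\theta$, has the form (\ref{first}), with the triples $(\beta_i,H^i,x_i)$ equal to $(m,-a_{s,t}/\theta,0)$ and $(\delta_0,e^{-x\mu[0,t]}/\theta,x)$. Lemma~\ref{lem:inv} gives $m=\ell+mK$.

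By Lemma~\ref{lem:norm}, $\|K\|_\theta\le\rho(\theta)$, which is less than $1$ for large $\theta$. Hence $m=\sum_{j\ge1}\ell K^{j-1}$ in total variation. Inserting this in (\ref{fwd}) with $t=T$ and $\theta=0$ gives (\ref{main}).

For (i), $K(s,\cdot)$ is carried by $\{t:a_{s,t}>0\}$. So $V_j$ receives a contribution only when each of the $j$ disjoint intervals $(s_1,s_2],\ldots,(s_{j-1},s_j],(s_j,T]$ contains an atom of $\mu$. This requires $j\le n$.

For (ii), let $q=\phi(\theta+a)$. By convexity $\phi\le q$ on $[0,a]$, so $\cE_{s,T}(0)\le e^{q(T-s)}$. Lemma~\ref{lem:norm} gives $a\|\ell\|_\theta\le e^{-\theta x}\rho(\theta)$, and thus
\[|V_j|\le a\,e^{qT}\|\ell\|_\theta\|K\|_\theta^{j-1}\le e^{qT-\theta x}\rho(\theta)^j.\]
The same lemma gives $\rho(\theta)=O(1/\theta)$, and $\rho(\theta)\le2a/\theta$ if $\E Y_1\le0$. Since $\phi(\theta)=O(\theta^2)$, taking $\theta$ to be a large fixed multiple of $\sqrt j$ gives the last bound.
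\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:fwd}, it suffices to bound the series and to show that it equals the vector $\mathbf m$ of the measures (\ref{mi}). After division by $\theta$, identity (\ref{fwd2}) has the form (\ref{first}) with $m=m_0$, so Lemma~\ref{lem:inv} gives $m_0=\ell_0+\sum_im_iK_{i0}$.

For $k\ge1$, Cauchy's formula gives $(e^{-\Gamma y}\one)_k=(2\pi\ii)^{-1}\oint_{\mathcal C}e^{-\theta y}v_k(\theta)\,\dd\theta$, and hence
\[m_k(\dd t)=\frac{\dd t}{2\pi\ii}\oint_{\mathcal C}e^{\lambda t}R_t(\theta)v_k(\theta)\,\dd\theta.\]
The points of $\mathcal C$ are regular, so we may insert (\ref{fwd2}). This gives $m_k=\ell_k+\sum_im_iK_{ik}$. Thus $\mathbf m=\boldsymbol\ell+\mathbf m\mathbf K$.

The entries with $k=0$ have norm $O(1/\theta)$ by Lemma~\ref{lem:norm}. Those with $k\ge1$ have bounded densities, so their norm is $O(1/\phi(\theta+a))=O(1/\theta)$. Hence $\mathbf m=\sum_j\boldsymbol\ell\mathbf K^{j-1}$, and for large $\theta$ the $j$-th term has total variation at most $e^{T\phi(\theta+a)}(C/\theta)^j$. Take $\theta$ of order $\sqrt j$ as before.
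\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

\noindent
$\circ$ \emph{Identity (\ref{bwd}).} Let $f$ be bounded and continuous, $P_uf(x)=\E_xf(Q_u)$, and $f_q=\int_0^\infty e^{-qu}P_uf\,\dd u$. Transforming (F3) in $x$ gives
\[(q-\phi(\theta))\hat f_q(\theta)=\hat f(\theta)-\frac{\phi(\theta)}\theta f_q(0)\]
for $\theta>\psi(q)$, and then for all $\theta>0$ by analyticity. Inversion in $q$ yields
\begin{equation}\label{step}
\widehat{P_uf}(\theta)=e^{u\phi(\theta)}\hat f(\theta)-\frac{\phi(\theta)}\theta\int_0^ue^{(u-r)\phi(\theta)}P_rf(0)\,\dd r.
\end{equation}

Identity (\ref{bwd}) is clear for $t=0$. Suppose that it holds at $t'<t$ and that $\mu(t',t)=0$. By the Markov property, $U_t(x)=e^{-x\mu\{t\}}P_{t-t'}U_{t'}(x)$, and $h(s)=P_{s-t'}U_{t'}(0)$ for $s\in[t',t]$. Applying (\ref{step}) at $\theta+\mu\{t\}$ gives (\ref{bwd}) at $t$. By induction, (\ref{bwd}) holds when $\mu$ has finite support.

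For general $\mu$, fix $t$ and replace $\mu|_{[0,t]}$ by its image under $r\mapsto\lfloor nr\rfloor/n$. For $s\le t$ we can write
\begin{equation}\label{h}
h(s)=\E_0\exp\Big(-\int_{[0,t]}Q_{(s-r)^+}\,\mu(\dd r)\Big).
\end{equation}
As $n\to\infty$, the new $U_t(x)$ and $h(s)$ converge to the original ones, because $Q$ is right-continuous and locally bounded. So do the numbers $a_{s,t}$. Dominated convergence gives (\ref{bwd}).

\medskip\noindent
$\circ$ \emph{The equation for $h$.} Since $Q$ has no fixed discontinuities, (\ref{h}) shows that $h$ is continuous. It is also non-increasing: with common input and horizon, a queue started empty earlier dominates one started empty later. As $h(0)=1$, we have $h(t)=1-m[0,t)$ for a finite measure $m$ without atoms.

Integrate (\ref{bwd}) by parts, using $\partial_s\cE_{s,t}=-\phi(\theta+a_{s,t})\cE_{s,t}$ and
\[\dd_s\frac{h(s)}{\theta+a_{s,t}}=-\frac{m(\dd s)}{\theta+a_{s,t}}+\frac{h(s)\,\mu(\dd s)}{(\theta+a_{s,t})(\theta+\mu[s,t])}.\]
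The result is
\[h(t)-\theta\hat U_t(\theta)=-\int_0^t\Big(1-\frac{a_{s,t}}{\theta+a_{s,t}}\Big)\cE_{s,t}(\theta)\,m(\dd s)+\int_{[0,t]}\frac{\theta\,\cE_{s,t}(\theta)\,h(s)\,\mu(\dd s)}{(\theta+a_{s,t})(\theta+\mu[s,t])}.\]
The function $U_t$ is continuous and non-increasing, so the left side is the transform of the measure $-\dd U_t$ on $[0,\infty)$, of mass at most $1$. Lemma~\ref{lem:inv} gives
\[m=mD+m\Big[\frac{a_{s,t}}{\theta+a_{s,t}}\Big]+(h\mu)J.\]
Substituting $h(r)=1-m[0,r)$ in the last term turns this into $m=\ell_-+mK_-$.

\medskip\noindent
$\circ$ \emph{The series.} By Lemma~\ref{lem:norm}, $\|\ell_-\|_\theta$ and $\|K_-\|_\theta$ are $O(1/\theta)$, with constants depending only on $\phi$ and $a$. The series for $m$, and the bound on its terms, follow as in the previous proof.

Finally, $J(r,\cdot)$ lives on $(r,T)$. So $\ell_-$ is carried by $\{t:\mu[0,t)>0\}$, and $K_-(s,\cdot)$ is carried by $\{t:a_{s,t}>0\}$. A nonzero $j$-th term therefore needs $j$ disjoint intervals of positive $\mu$-mass. If $\mu$ is supported on $n$ points, this forces $j\le n$. \qed

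\section{Conclusion and Discussion}

For one-sided input, the Laplace functional of the workload over a fixed horizon reduces to a scalar Volterra equation with an explicit kernel. Its Neumann series is finite for finitely many epochs, and converges faster than geometrically for every $\mu$. Matrix-exponential downward jumps of order $p$ lead, under (A), to a system of $p+1$ equations.

Several questions remain. We have not treated arbitrary jumps in both directions, where the overshoot below zero is no longer described by finitely many functions. Condition (A) serves only to provide the contour $\mathcal C$, and it may be removable. Finally, the terms of our series have mixed signs and their bounds grow with $T$, so the numerical behavior over long horizons needs a separate study.

\begin{thebibliography}{99}\small
\bibitem{AI} S.~Asmussen and J.~Ivanovs. A factorization of a L\'evy process over a phase-type horizon. arXiv:1803.00273, 2018.
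\bibitem{Benes} V.~E.~Bene\v{s}. Combinatory methods and stochastic Kolmogorov equations in the theory of queues with one server. \emph{Trans. Amer. Math. Soc.} 94 (1960), 282--294.
\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BI} M.~Bladt and J.~Ivanovs. Fluctuation theory for one-sided L\'evy processes with a matrix-exponential time horizon. arXiv:2101.08076, 2021.
\bibitem{BM} J.~Blanchet and M.~Mandjes. Asymptotics of the area under the graph of a L\'evy-driven workload process. \emph{Oper. Res. Lett.} 41 (2013), 730--736.
\bibitem{BNR} A.~Buonocore, A.~G.~Nobile and L.~M.~Ricciardi. A new integral equation for the evaluation of first-passage-time probability densities. \emph{Adv. Appl. Probab.} 19 (1987), 784--800.
\bibitem{CM} L.~Chaumont and J.~Ma{\l}ecki. Short proofs in extrema of spectrally one sided L\'evy processes. arXiv:1804.06371, 2018.
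\bibitem{Durbin} J.~Durbin, with an appendix by D.~Williams. The first-passage density of the Brownian motion process to a curved boundary. \emph{J. Appl. Probab.} 29 (1992), 291--304.
\bibitem{FLB} B.~H.~Fralix, J.~S.~H.~van Leeuwaarden and O.~J.~Boxma. Factorization identities for reflected processes, with applications. arXiv:1302.2508, 2013.
\bibitem{IP} J.~Ivanovs and Z.~Palmowski. Occupation densities in solving exit problems for Markov additive processes and their reflections. \emph{Stochastic Process. Appl.} 122 (2012), 3342--3360.
\bibitem{KW} O.~Kella and W.~Whitt. Useful martingales for stochastic storage processes with L\'evy input. \emph{J. Appl. Probab.} 29 (1992), 396--403.
\bibitem{Kendall} D.~G.~Kendall. Some problems in the theory of dams. \emph{J. Roy. Statist. Soc. B} 19 (1957), 207--212.
\bibitem{Kyp} A.~E.~Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.
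\bibitem{LP} B.~Li and Z.~Palmowski. Fluctuations of Omega-killed spectrally negative L\'evy processes. \emph{Stochastic Process. Appl.} 128 (2018), 3273--3299.
\bibitem{MRS} M.~Mandjes, D.~Rutgers and W.~Scheinhardt. Exact analysis of transient behavior of finite-capacity MAP-driven queues. arXiv:2602.09676, 2026.
\bibitem{MPP} Z.~Michna, Z.~Palmowski and M.~Pistorius. The distribution of the supremum for spectrally asymmetric L\'evy processes. arXiv:1410.2554, 2014.
\bibitem{NP} K.~Noba and J.-L.~P\'erez. Fluctuation theory for spectrally negative L\'evy processes killed by additive functionals. arXiv:2604.19924, 2026.
\bibitem{Pist} M.~R.~Pistorius. On exit and ergodicity of the spectrally one-sided L\'evy process reflected at its infimum. \emph{J. Theoret. Probab.} 17 (2004), 183--220.
\bibitem{Reich} E.~Reich. On the integrodifferential equation of Tak\'acs. I. \emph{Ann. Math. Statist.} 29 (1958), 563--570.
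\bibitem{SBM} N.~J.~Starreveld, R.~Bekker and M.~Mandjes. Transient analysis of one-sided L\'evy-driven queues. \emph{Stoch. Models} 32 (2016), 481--512; arXiv:1503.04984.
\bibitem{Takacs} L.~Tak\'acs. On the distribution of the supremum for stochastic processes with interchangeable increments. \emph{Trans. Amer. Math. Soc.} 119 (1965), 367--379.
\end{thebibliography}

\end{document}
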